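\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xs}{\mathcal{X}_*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The exact noise cost under growth conditions]{Nesterov's method with two coupling weights attains the exact noise cost under growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laborde and Oberman proved the last iterate rate $4\sigma^2/(\mu k)$ for an accelerated stochastic gradient method, assuming strong convexity and bounded variance. We weaken both assumptions and find the exact constant for the resulting classes. Strong convexity is replaced by a growth profile $\psi$, convex in the squared distance to the minimizers, and bounded variance by a concave variance profile $V$. With $\Psi=\max\{\eps,\psi\}$, the last iterate of a Nesterov-type method has expected error at most $\eps$ after $\int_0^{R^2}V(\Psi(w))\Psi(w)^{-2}\,dw$ steps, plus an accelerated term which does not involve the noise. For ill-conditioned problems, no randomized algorithm improves the factor $1$ in front of the integral, and the accelerated term is optimal up to an absolute factor. In particular, the best constant independent of the smoothness is exactly $2$ under a secant inequality implied by strong convexity, and exactly $4$ under quadratic growth. We also obtain the exact constant for H\"olderian growth of every order above two.
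\end{abstract}
\maketitle

\section{Introduction}

Laborde and Oberman \cite{LO} wrote Nesterov's method \cite{Nesterov} as two coupled gradient evolutions, and ran it on stochastic gradients with a decreasing learning rate. For a $\mu$-strongly convex objective and noise of variance $\sigma^2$ they proved that, after a warm-up,
\begin{equation}\label{eq:LO}
\E[f(x_k)-f^*]\le \frac{4\sigma^2}{\mu(k+k_0)} .
\end{equation}
For a convex objective they obtained the rate $\mathcal O(\log k/\sqrt k)$. Their emphasis is on the rate constant, which does not depend on the smoothness of $f$. They leave open the relaxation of the variance bound that is needed for finite sums.

This paper shows that neither strong convexity nor bounded variance is needed for such a result. A single integral gives the cost of the noise for a whole family of growth conditions and noise models, and a lower bound shows that its leading constant is exact.

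\subsubsection*{Notation}
The function $f$ is convex on a Euclidean space of arbitrary dimension, and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Its set of minimizers $\Xs$ is nonempty and may contain more than one point. Write
\[
F(x)=f(x)-f^*,\qquad d(x)=\dist(x,\Xs),\qquad
\Gamma(x)=\inf_{x_*\in\Xs}\langle\nabla f(x),x-x_*\rangle .
\]
Convexity and smoothness give $F\le\Gamma\le Ld^2$. The initial point satisfies $d(x_0)\le R$, where $R>0$. A prime on a convex or concave function of one variable denotes its right derivative.

\subsection{Stochastic gradients and growth conditions}
A call to the oracle at $x$ returns $\widehat g(x,\xi)$, with a fresh independent sample $\xi$, and $\E\,\widehat g(x,\xi)=\nabla f(x)$. We assume that, for all $x$,
\begin{align}
\Gamma(x)&\ge\psi\big(d(x)^2\big), \label{G}\tag{G}\\
\E|\widehat g(x,\xi)-\nabla f(x)|^2&\le V\big(\Gamma(x)\big). \label{V}\tag{V}
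\end{align}
The \emph{growth profile} $\psi$ is a convex function on $[0,\infty)$ with $0\le\psi(w)\le Lw$. The \emph{variance profile} $V:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and positive on $(0,\infty)$.

Since $\Gamma\ge F$, these assumptions follow from the more familiar ones
\begin{equation}\label{eq:strong}
F(x)\ge\psi\big(d(x)^2\big),\qquad \E|\widehat g(x,\xi)-\nabla f(x)|^2\le V\big(F(x)\big).
\end{equation}
Thus $\psi=0$ describes all convex functions, $\psi(w)=\mu w/2$ covers quadratic growth, and a profile equal to $cw^{\alpha/2}$ near zero, with $\alpha>2$, covers H\"olderian growth. When $\psi(w)=\nu w$ we call \eqref{G} the \emph{secant inequality}. A $\mu$-strongly convex function satisfies it with $\nu=\mu$, and possibly with a much larger $\nu$. See \cite{NNG} for conditions of this kind.

Bounded variance is the case $V=\sigma^2$. Suppose instead that $f$ is an average of convex $L_{\max}$-smooth functions $f_i$, and that $\widehat g=\nabla f_i$ for a random $i$. The standard inequality $\E|\nabla f_i(x)-\nabla f_i(x_*)|^2\le 2L_{\max}F(x)$ (see \cite{Gower}) gives \eqref{V} with the concave profile
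\begin{equation}\label{eq:finitesum}
V(m)=\big(\sigma_*+\sqrt{2L_{\max}m}\big)^2,\qquad \sigma_*^2=\E|\nabla f_i(x_*)|^2 .
\end{equation}

\subsection{The exact constant for the last iterate}
Fix an accuracy $\eps>0$. Put $\Psi=\max\{\eps,\psi\}$ and $\phi(m)=V(m)/m^2$, and define
\begin{equation}\label{eq:ST}
S=\int_0^{R^2}\phi\big(\Psi(w)\big)\,dw,\qquad
T=\int_0^{R}\sqrt{\frac{L}{\Psi(s^2)}}\,ds .
\end{equation}
The \emph{noise cost} $S$ does not depend on $L$. The \emph{smoothness cost} $T$ does not depend on $V$.

\begin{theorem}\label{thm:upper}
Assume \eqref{G} and \eqref{V}. There is a deterministic schedule for the method \eqref{ASGD} below, depending only on $L,R,\psi,V,\eps$, whose last iterate satisfies $\E[f(x_n)-f^*]\le\eps$ after
\[
n\le S+500\,T+2
\]
steps. Each step uses one stochastic gradient.
\end{theorem}

Let $N(\eps)$ be the least $n$ such that, in every dimension, some algorithm making $n$ oracle calls has expected error at most $\eps$ on all problems with the given $L,R,\psi,V$. The algorithm may be adaptive and randomized, and its queries and output are unrestricted.

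\begin{theorem}\label{thm:lower}
Suppose that $\psi(w)\le Lw/4$ for all $w$.
\begin{enumerate}
\item[(i)] If $0<\eta\le1/24$ and $LR^2\ge1200\,\eta^{-7}\,\Psi(200R^2)$, then $N(\eps)\ge(1-12\eta)S$.
\item[(ii)] If $\psi(w)\le Lw/64$ for all $w$ and $\eps\le LR^2/64$, then $N(\eps)\ge T/32$.
\end{enumerate}
Both bounds hold even for problems which have a unique minimizer and satisfy \eqref{eq:strong}.
\end{theorem}

The hypothesis in (i) asks for a large condition number. For bounded variance the two theorems give the following.

\begin{corollary}\label{cor:sharp}
Fix $L$, $R$, $V=\sigma^2$ and a profile with $\psi(w)\le Lw/4$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] If $\psi=0$, or if $\psi$ is positive on $(0,\infty)$ and $\psi(w)=o(w)$ at zero, then $N(\eps)/S\to1$.
\item[(b)] If $\psi(w)=\nu w$ with $\nu>0$ then, for an absolute constant $C$,
\[
2-C(\nu/L)^{1/7}\le\liminf\frac{\nu\eps N(\eps)}{\sigma^2}\le\limsup\frac{\nu\eps N(\eps)}{\sigma^2}\le2 .
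\]
\end{enumerate}
The same holds when \eqref{G} and \eqref{V} are replaced by \eqref{eq:strong}.
\end{corollary}

Table~\ref{tab} evaluates the integrals. The constant $4$ of \eqref{eq:LO} becomes $2$, under a weaker hypothesis. The constant $4$ itself is the exact $L$-independent constant for quadratic growth. For finite sums, Theorem~\ref{thm:upper} and \eqref{eq:finitesum} give the first four rows to leading order as $\eps\to0$, with $\sigma$ replaced by $\sigma_*$, provided $\sigma_*>0$.

\begin{table}[ht]
\caption{Number of stochastic gradients for expected error $\eps$, with $\eps$ small. The column for \cite{LO} omits the warm-up. In the first four rows $V=\sigma^2$, and in the first three the entry is an upper bound on $S$ which is asymptotic to $S$.}
\label{tab}
\begin{center}\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|c|}
\hline
Assumption & \cite{LO} & Noise cost $S$ & Order of $T$\\
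\hline
$\Gamma\ge\mu d^2$ & $\dfrac{4\sigma^2}{\mu\eps}$ if $\mu$-strongly convex & $\dfrac{2\sigma^2}{\mu\eps}$ & $\sqrt{L/\mu}\,\log\dfrac{\mu R^2}{\eps}$\\
\hline
$F\ge\frac\mu2d^2$ & --- & $\dfrac{4\sigma^2}{\mu\eps}$ & $\sqrt{L/\mu}\,\log\dfrac{\mu R^2}{\eps}$\\
\hline
$\psi(w)=cw^{\alpha/2}$, $w\le R^2$ & --- & $\dfrac{\alpha}{\alpha-1}\,\dfrac{\sigma^2}{c^{2/\alpha}\eps^{2-2/\alpha}}$ & $\dfrac{\alpha}{\alpha-2}\,\dfrac{\sqrt L}{c^{1/\alpha}\eps^{1/2-1/\alpha}}$\\
\hline
convex & $\mathcal O\big(\eps^{-2}\log^2\frac1\eps\big)$ & $\dfrac{\sigma^2R^2}{\eps^2}$ & $R\sqrt{L/\eps}$\\
\hline
$F\ge\frac\mu2d^2$, $V(m)=Bm$ & --- & $\dfrac{2B}{\mu}\Big(1+\log\dfrac{\mu R^2}{2\eps}\Big)$ & $\sqrt{L/\mu}\,\log\dfrac{\mu R^2}{\eps}$\\
\hline
\end{tabular}
\end{center}
\end{table}

These results have three limitations. First, the schedule in Theorem~\ref{thm:upper} depends on $\eps$, while the schedules of \cite{LO} need no horizon. Proposition~\ref{prop:anytime} gives a horizon-free schedule under the secant inequality, with the constant $4$. Second, the factor $500$ is far from optimized. Third, the lower bounds concern the full classes defined above. We do not claim that $2$ is optimal for the subclass of strongly convex functions, or that $S$ is optimal for algorithms which exploit a finite sum structure.

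\subsection{Outline of the approach}
We use the Lyapunov function $\tau F(x)+\frac12d(v)^2$. One step dissipates an amount $h\Gamma(y)$, where $h$ is the learning rate and $y$ is the query point. This amount can be spent in two ways. It can raise the weight $\tau$, or it can contract the Lyapunov function through \eqref{G}, by pulling $v$ towards $y$. Our schedule mainly does the second until the nominal squared distance $w$ satisfies $\psi(w)=\eps$, and only the first afterwards. In the earlier phase $\tau$ is kept just large enough to give acceleration, which is why the two costs add.

For the lower bound we build a function whose minimizer must be discovered one direction at a time. The growth condition is enforced by a term which stays inactive until every direction has been found. The oracle spends almost all of its variance on delaying the next discovery, and the expected delays form a Riemann sum for $S$.

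\subsection{Other related work}
Accelerated stochastic methods of optimal order are due to Lan \cite{Lan} in the convex case and to Ghadimi and Lan \cite{GL} in the strongly convex case; see also \cite{Aybat}. The closest results to ours in scope are those of Woodworth and Srebro \cite{WS} and of Ilandarideva, Juditsky, Lan and Li \cite{IJLL}. They treat convex problems and quadratic growth, with noise that grows with the suboptimality, and obtain accelerated rates up to constant factors. For uniformly convex objectives and H\"olderian growth, the order of the noise term was found by Juditsky and Nesterov \cite{JN} and by Ramdas and Singh \cite{RS}. Recent work under \L ojasiewicz-type conditions includes \cite{ERA,MKT}. So the orders in Table~\ref{tab} are not new. To our knowledge, the formula for $S$ with its exact constant is new, as is its attainment with an additive accelerated term.

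Exact constants have recently been computed for particular methods. Grimmer and Shen \cite{GS} and Condat and Richt\'arik \cite{CR} optimize the last iterate of SGD on convex problems. In particular, the leading term $\sigma^2R^2/\eps^2$ in the convex row is already known as an upper bound. Zhu, Zhang and Xia \cite{ZZX} obtain the constant $\pi^2/8$ for averages of the projected subgradient method on Lipschitz strongly convex functions. Theorem~\ref{thm:lower} concerns all algorithms, and shows that so small a constant is impossible in our model under the secant inequality or quadratic growth alone.

Several ideas are borrowed. The three-variable scheme and the splitting of the dissipation estimate follow \cite{LO}. The integrand of $S$ is suggested by Polyak's step size \cite{Polyak}. Restarting under growth conditions goes back to \cite{NN}, see also \cite{RA}, and momentum under quadratic growth is studied without noise in \cite{ADLR}. The lower bound combines the maximum construction of \cite{NY}, smoothing by infimal convolution as in \cite{GN}, and the probabilistic zero-chains of \cite{ACDFSW}.

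\paragraph{\textbf{Organization:}}
Section~\ref{sec:derivation} presents the algorithm. Section~\ref{sec:upper} establishes the dissipation inequality and proves Theorem~\ref{thm:upper}. Section~\ref{sec:hard} constructs the hard problems, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}.

\section{Derivation of A-SGD: growth conditions}\label{sec:derivation}

\subsection{The accelerated algorithm}
The state consists of two points $x,v$ and a weight $\tau\ge0$. Initially $x=v=x_0$. A step has three deterministic parameters: a learning rate $h>0$, a coupling $\theta\in[0,1]$, and a new weight $\tau^+>0$. With $\widehat g$ a stochastic gradient at $y$, it reads
\begin{equation}\label{ASGD}\tag{A-SGD}
y=\frac{\tau x+hv}{\tau+h},\qquad
x^+=y-\frac{h^2}{\tau^+}\,\widehat g,\qquad
v^+=v+\theta(y-v)-h\,\widehat g .
\end{equation}
Between two steps we may also lower $\tau$, without moving $x$ or $v$. Lowering it to zero restarts the momentum.

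Setting $\lambda=h/(\tau+h)$, the step becomes
\[
x^+-x=\lambda(v-x)-\frac{h^2}{\tau^+}\,\widehat g,\qquad
v^+-v=\theta(1-\lambda)(x-v)-h\,\widehat g .
\]
This is the coupled system of \cite{LO}. There the two coupling weights are equal in the strongly convex case, and the second is zero in the convex case. Here they are chosen separately.

\subsection{Transition to continuous time}
The following computation motivates $S$ and is not used in the proofs. Suppose that $d(v)^2=w$ and that the error still exceeds $\eps$, so that $\Gamma(v)\ge m:=\Psi(w)$. If $\Gamma(v)=m$ and the noise dominates the gradient, a gradient step changes $w$ by about $-2hm+h^2V(m)$. The best learning rate is $h=m/V(m)$, which leads to the ODE
\[
\dot w=-1/\phi\big(\Psi(w)\big).
\]
Its solution travels from $R^2$ to $0$ in time $S$.

\section{Accelerated method: growth conditions}\label{sec:upper}

We use the following elementary properties of the profiles. The functions $\psi(w)$ and $\psi(w)/w$ are nondecreasing, and $\psi'\le L$. The functions $V(m)/m$ and $\phi(m)$ are nonincreasing, $mV'(m)\le V(m)$, and $\phi(cm)\ge\phi(m)/c^2$ for $c\ge1$. Since $V$ grows at most linearly and $\Gamma\le Ld^2$, all iterates have finite second moments.

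\subsection{Dissipation of the Lyapunov function}

\begin{definition}
The Lyapunov function of the state $(x,v,\tau)$ is
\[
E=\tau F(x)+\tfrac12d(v)^2 .
\]
We write $E^+$ for its value at $(x^+,v^+,\tau^+)$.
\end{definition}

Lowering $\tau$ does not increase $E$. Below, $\E_\xi$ denotes expectation over the current sample, given the past.

\begin{proposition}\label{prop:dissipation}
Assume \eqref{V}, and let $Lh^2/\tau^+\le p\le1$. Then a step of \eqref{ASGD} satisfies
\begin{equation}\label{eq:dissipation}
\E_\xi E^+\le(1-\theta)E+\big(\tau^+-(1-\theta)\tau\big)F(y)+\frac\theta2d(y)^2-h\Gamma(y)+\frac{1+p}2h^2V\big(\Gamma(y)\big).
\end{equation}
\end{proposition}

We treat the two terms of $E$ separately. Write $\Sigma=|\nabla f(y)|^2+V(\Gamma(y))$, so that $\E_\xi|\widehat g|^2\le\Sigma$.

\begin{lemma}[The objective term]\label{lem:f}
$\tau^+\E_\xi F(x^+)\le\tau^+F(y)-h^2|\nabla f(y)|^2+\frac p2h^2\Sigma$.
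\end{lemma}

\begin{proof}
By $L$-smoothness,
\[
F(x^+)\le F(y)-\frac{h^2}{\tau^+}\langle\nabla f(y),\widehat g\rangle+\frac{Lh^4}{2(\tau^+)^2}|\widehat g|^2 .
\]
Multiply by $\tau^+$ and take expectations.
\end{proof}

\begin{lemma}[The distance term]\label{lem:d}
\[
\tfrac12\E_\xi d(v^+)^2\le\tfrac{1-\theta}2d(v)^2+\tfrac\theta2d(y)^2+(1-\theta)\tau\big(F(x)-F(y)\big)-h\Gamma(y)+\tfrac12h^2\Sigma .
\]
\end{lemma}

\begin{proof}
Let $u=(1-\theta)v+\theta y$, and let $x_*$ be the projection of $u$ onto $\Xs$. Neither depends on the current sample. From $d(v^+)\le|u-h\widehat g-x_*|$ we get
\[
\tfrac12\E_\xi d(v^+)^2\le\tfrac12d(u)^2-h\langle\nabla f(y),u-x_*\rangle+\tfrac12h^2\Sigma .
\]
The function $d^2$ is convex, so $d(u)^2\le(1-\theta)d(v)^2+\theta d(y)^2$. The definition of $y$ gives $h(u-y)=(1-\theta)\tau(y-x)$. Hence, by convexity of $f$,
\begin{align*}
h\langle\nabla f(y),u-x_*\rangle
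&=h\langle\nabla f(y),y-x_*\rangle+(1-\theta)\tau\langle\nabla f(y),y-x\rangle\\
&\ge h\Gamma(y)+(1-\theta)\tau\big(F(y)-F(x)\big). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dissipation}]
Add the two lemmas. The total coefficient of $|\nabla f(y)|^2$ is $(p-1)h^2/2\le0$.
\end{proof}

The next lemma linearizes the last two terms of \eqref{eq:dissipation} around a level $m$. It also bounds the decrease $g$ of one step from below.

\begin{lemma}\label{lem:level}
Let $m>0$, $0<h\le m/V(m)$ and $0<p\le1/2$, and suppose that $h=m/V(m)$ or $p=1/2$. Define
\begin{equation}\label{eq:hg}
\bar h=h-\frac{1+p}2h^2V'(m),\qquad g=\frac{1-p}2hm .
\end{equation}
Then $h/4\le\bar h\le h$, and
\begin{gather}
-hs+\frac{1+p}2h^2V(s)\le-\bar h(s-m)-g\qquad\text{for all }s\ge0,\label{eq:linear}\\
1\le g\Big(2\phi(m)+\frac{8p}{hm}\Big).\label{eq:count}
\end{gather}
\end{lemma}

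\begin{proof}
We have $0\le hV'(m)\le hV(m)/m\le1$, which gives the bounds on $\bar h$. For \eqref{eq:linear}, use $V(s)\le V(m)+V'(m)(s-m)$ and then $hV(m)\le m$. The right side of \eqref{eq:count} equals $(1-p)hV(m)/m+4p(1-p)$. If $h=m/V(m)$, this is at least $(1-p)+p=1$. If $p=1/2$, its second term equals $1$.
\end{proof}

\subsection{Convergence rates for the last iterate}
The schedule is assembled from two kinds of steps. The first kind raises $\tau$.

\begin{definition}
A \emph{ramp at level $m>0$} first lowers the weight to $\tau_0=0$. Its $k$-th step, for $k\ge1$, uses
\[
h_k=\min\Big\{\frac m{V(m)},\frac k{16L}\Big\},\qquad p_k=\frac{8Lh_k}k,\qquad\theta=0,\qquad\tau^+=\tau_k:=\tau_{k-1}+\bar h_k,
\]
where $\bar h_k$ and $g_k$ are given by \eqref{eq:hg}.
\end{definition}

\begin{lemma}\label{lem:ramp}
In a ramp, $kh_k/8\le\tau_k\le kh_k$. If $\E E\le U$ at its start, then after $k$ steps
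\[
\E E\le U+m\tau_k-\sum_{j\le k}g_j,\qquad\text{and}\qquad g_j\ge\Big(2\phi(m)+\frac{64L}{jm}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:level} applies to each pair $(h_k,p_k)$. For $j\le k$ we have $jh_k/k\le h_j\le h_k$. Together with $h_j/4\le\bar h_j\le h_j$, this gives the bounds on $\tau_k$. Hence $Lh_k^2/\tau_k\le p_k$. By \eqref{eq:dissipation}, \eqref{eq:linear} and $F\le\Gamma$,
\[
\E_\xi E^+\le E+\bar h_kF(y)-\bar h_k\big(\Gamma(y)-m\big)-g_k\le E+m\bar h_k-g_k .
\]
Sum over the steps. The bound on $g_j$ is \eqref{eq:count}.
\end{proof}

The second kind keeps $\tau$ fixed and uses the growth condition.

\begin{definition}
Let $\tau>0$, and let $\Theta(w)=\tau\psi(w)+w/2$, an increasing bijection of $[0,\infty)$. Given a number $U=\Theta(w)$ with $m:=\psi(w)>0$, put $\nu=\psi'(w)$. The \emph{contraction step at $U$} uses
\[
h=\min\Big\{\frac m{V(m)},\sqrt{\frac\tau{2L}}\Big\},\qquad p=\frac{Lh^2}\tau,\qquad\theta=\frac{2\nu\bar h}{1+2\tau\nu},\qquad\tau^+=\tau,
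\]
where $\bar h$ and $g$ are given by \eqref{eq:hg}.
\end{definition}

\begin{lemma}\label{lem:contract}
In a contraction step, $\theta\in[0,1]$. If $\E E\le U$, then $\E E^+\le U-g$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:level} applies to $(h,p)$. Since $1+2\tau\nu\ge2\sqrt{2\tau\nu}$ and $\nu\le L$, we have $\theta\le h\sqrt{\nu/(2\tau)}\le1/2$. Put $b=\bar h/(1+2\tau\nu)>0$, so that $\bar h=b+\theta\tau$ and $\theta=2\nu b$. By \eqref{eq:dissipation}, \eqref{eq:linear} and $F\le\Gamma$,
\[
\E_\xi E^+\le(1-\theta)E+b\big(\nu d(y)^2-\Gamma(y)\big)+\bar hm-g .
\]
By \eqref{G} and convexity of $\psi$, we have $\Gamma(y)\ge m+\nu(d(y)^2-w)$. Therefore
\[
\E E^+\le(1-\theta)U+b(\nu w-m)+\bar hm-g=(1-\theta)U+\theta\Big(\frac w2+\tau m\Big)-g=U-g . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Scales.} For $i\ge0$ define
\[
m_i=4^i\eps,\quad r_i=\max\{s\in[0,R]:\psi(s^2)\le m_i\},\quad t_i=r_i\sqrt{L/m_i},\quad\delta_i=\min\Big\{r_i^2,\frac{t_i}{\phi(m_i)}\Big\}.
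\]
Let $I$ be the least index with $r_I=R$. For $i<I$ we have $\psi(r_i^2)=m_i$, and so $t_i\ge1$. Because $\psi(w)/w$ is nondecreasing, $r_{i+1}\le2r_i$. It follows that $t_{i+1}\le t_i$ and
\begin{equation}\label{eq:delta}
\delta_{i+1}\le4r_i^2,\qquad\phi(m_i)\,\delta_{i+1}\le16t_i .
\end{equation}
For $s\in[0,R]$, we have $s\le r_i$ exactly when $m_i\ge\Psi(s^2)$. Hence
\begin{equation}\label{eq:sumt}
t_0\le T,\qquad\sum_{i\ge0}t_i=\int_0^R\sum_{i:\,m_i\ge\Psi(s^2)}\sqrt{L/m_i}\;ds\le2T .
\end{equation}
We run stages $i=I-1,\dots,0$, and then a final ramp. Put $U_i=r_i^2/2+\delta_i$. Initially $\tau=0$ and $E\le U_I$. We show that $\E E\le U_i$ at the end of stage $i$.

\emph{Stage $i$.} Run a ramp at level $m_i$ for $k=\lceil12t_i\rceil\le13t_i$ steps. Since
\[
\frac{\delta_i}{m_i}=\min\Big\{\frac{t_i^2}L,\frac{t_im_i}{V(m_i)}\Big\},
\]
Lemma~\ref{lem:ramp} gives $\delta_i\le m_i\tau_k\le13\delta_i$. Lower the weight to $\tau=\delta_i/m_i$. At this point
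\[
\E E\le\bar U:=U_{i+1}+13\delta_i,\qquad\text{and}\qquad U_i=\Theta(r_i^2).
\]
Set $U=\bar U$. While $U>U_i$, make the contraction step at $U$ and replace $U$ by $U-g$. Each of these steps has level $m\ge m_i$. By Lemma~\ref{lem:contract}, the bound $\E E\le U$ is preserved.

\emph{Length of stage $i$.} In each contraction step,
\[
\frac p{hm}=\frac{Lh}{\tau m}\le\frac{t_i}{r_i^2}.
\]
Indeed, if $\delta_i=r_i^2$, then $h\le\sqrt{\tau/L}=t_i/L$ and $\tau m\ge r_i^2$. Otherwise $\tau=t_im_i/V(m_i)$ and $h/m\le1/V(m_i)$, so the left side is at most $L/(t_im_i)=t_i/r_i^2$. Thus \eqref{eq:count} gives
\[
1\le g\,A(U),\qquad A(U):=2\phi\big(\psi(\Theta^{-1}(U))\big)+8t_i/r_i^2 .
\]
The function $A$ is nonincreasing on $[U_i,\infty)$. So $g\ge1/A(U_i)$, and the loop terminates. Every step but the last satisfies $1\le\int_{U-g}^UA$, and these intervals lie in $[U_i,\bar U]$ without overlap. The number of contraction steps is therefore at most $1+\int_{U_i}^{\bar U}A$.

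By \eqref{eq:delta}, $\bar U-U_i\le(\frac32+4+12)r_i^2$. So the second term of $A$ contributes at most $140t_i$. For the first term, split the integral at $\Theta(r_{i+1}^2)$. Below this point, substituting $U=\Theta(w)$ gives at most
\[
\int_{r_i^2}^{r_{i+1}^2}\phi\big(\psi(w)\big)\big(1+2\tau\psi'(w)\big)\,dw\le S_i+2\tau\phi(m_i)\cdot3m_i\le S_i+6t_i,
\]
where $S_i=\int_{r_i^2}^{r_{i+1}^2}\phi(\Psi(w))\,dw$. Above this point, the range has length at most $\delta_{i+1}+13\delta_i$ and the integrand is at most $2\phi(m_i)$. By \eqref{eq:delta} this part is at most $58t_i$. Including the ramp, stage $i$ takes at most
\[
13t_i+1+140t_i+S_i+64t_i\le S_i+218t_i
\]
steps.

\emph{Final ramp.} Now $\E E\le U_0\le\frac32r_0^2$. Run a ramp at level $\eps$ for
\[
k=j+\Big\lceil U_0\Big(2\phi(\eps)+\frac{64L}{j\eps}\Big)\Big\rceil\ \text{ steps},\qquad\text{where }j=\Big\lceil8\sqrt{LU_0/\eps}\Big\rceil .
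\]
By Lemma~\ref{lem:ramp}, $g_{j+1}+\dots+g_k\ge U_0$. The last iterate therefore satisfies $\tau_k\E F(x)\le\E E\le\eps\tau_k$, as required. Moreover
\[
k\le2\phi(\eps)U_0+16\sqrt{LU_0/\eps}+2\le\phi(\eps)r_0^2+22t_0+2 .
\]
Finally, $\phi(\eps)r_0^2+\sum_{i<I}S_i=S$. By \eqref{eq:sumt}, the total number of steps is at most $S+458\,T+2$.
\end{proof}

\begin{remark}[Local growth]
Suppose that $\Xs$ lies in the ball $\mathcal B$ of radius $R$ about $x_0$. Then \eqref{G} is needed only where $d(x)\le4R$. To see this, apply the theorem to $f+2L\dist(\cdot,\mathcal B)^2$, which is $5L$-smooth, dominates $f$, and has the same minimizers and minimum. The penalty raises $\Gamma(x)$ by at least $4L\dist(x,\mathcal B)^2$. When $d(x)\ge4R$, this is at least $Ld(x)^2\ge\psi(d(x)^2)$. The cost $T$ is multiplied by $\sqrt5$, and $S$ is unchanged.
\end{remark}

Proposition~\ref{prop:dissipation} also gives schedules which need no horizon. They extend the two strongly convex results of \cite{LO} to the secant inequality.

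\begin{proposition}\label{prop:anytime}
Let $\psi(w)=\nu w$ with $\nu>0$, and $V=\sigma^2$. Run \eqref{ASGD} with $\tau=1/(2\nu)$ and $\theta_k=\nu h_k$ for $k\ge0$, and put $D_0=F(x_0)+\nu d(x_0)^2$. For a constant learning rate $h\le1/\sqrt{2\nu L}$,
\[
\E F(x_k)\le(1-\nu h)^kD_0+2h\sigma^2 .
\]
For $h_k=\dfrac2{\nu(k+k_0+2)}$ with $k_0=\sqrt{8L/\nu}$,
\[
\E F(x_k)\le\frac{4\sigma^2}{\nu(k+k_0+1)}+\frac{k_0(k_0+1)D_0}{(k+k_0)(k+k_0+1)} .
\]
\end{proposition}

\begin{proof}
Let $D_k=\E[F(x_k)+\nu d(v_k)^2]$ and $p_k=2\nu Lh_k^2\le1$. The three middle terms of \eqref{eq:dissipation} add up to $\frac{h_k}2\big(F(y)+\nu d(y)^2-2\Gamma(y)\big)\le0$. Hence
\[
D_{k+1}\le(1-\nu h_k)D_k+\nu h_k^2(1+p_k)\sigma^2 ,
\]
which gives the first bound. For the second, put $K=k+k_0+2$, so that $p_k=k_0^2/K^2$ and
\[
K(K-1)D_{k+1}\le(K-1)(K-2)D_k+\frac{4\sigma^2}\nu(1+p_k).
\]
Sum these inequalities and use $\sum_kp_k\le k_0$.
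\end{proof}

\section{Derivation of the hard problems}\label{sec:hard}

In this section $\psi(w)\le Lw/4$, $\eta\in(0,1]$ and $x_0=0$. Let $r=\max\{s\in[0,R]:\psi(s^2)\le\eps\}>0$, and put
\[
a=(1+\eta)\eps,\qquad\chi(w)=\psi\big((1+\eta)w\big),\qquad\Lambda=\max\{a,\chi\}.
\]

\begin{definition}
Let $0<\rho\le R$ and $\rho^2=s_1>\dots>s_J>s_{J+1}=0$. Write $z_j=\sqrt{s_j-s_{j+1}}$ and $\Lambda_j=\Lambda(s_j)$. This grid is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\psi'(81\rho^2)\le\frac{\eta L}4\qquad\text{and}\qquad z_j^4\ge\frac{4\Lambda_j\max\{s_j,r^2\}}{\eta L}\quad(1\le j\le J).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:wait}
For an admissible grid there are numbers $n_j$ with
\begin{equation}\label{eq:nj}
(1+\eta)^{-3}z_j^2\phi(\Lambda_j)\le n_j\le z_j^2\phi(\Lambda_j)
\end{equation}
and the following property. Let $W$ be a sum of $J$ independent geometric variables on $\{1,2,\dots\}$ with means $1+n_j$. If $(1+\eta)\Prob(W>n)>1$ for an integer $n\ge0$, then $N(\eps)>n$. This holds even for problems which have a unique minimizer and satisfy \eqref{eq:strong}.
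\end{proposition}

We first build a function of $J+1$ variables, and then hide its coordinate axes in a large space.

\subsection{The objective}
Define the convex function $e(s)=\eta\max\{as/r^2,\chi(s)\}$. For $0<s\le R^2$,
\begin{equation}\label{eq:e}
e(s)\le\eta\Lambda(s),\qquad\frac{e(s)}s\ge\frac{\eta\Lambda(s)}{\max\{s,r^2\}} .
\end{equation}
This is immediate if $s\le r^2$. If $r^2<s\le R^2$, then $\psi(r^2)=\eps$. So $\chi(s)\ge as/r^2\ge a$, and $e(s)=\eta\Lambda(s)$.

Put $e_j=e(s_j)$ and $\gamma_j=(\Lambda_j+e_j)/z_j$. Since $e$ is convex and $e(0)=0$, we have $e_j-e_{j+1}\ge z_j^2e_j/s_j$. With \eqref{eq:admissible} and \eqref{eq:e}, this yields
\begin{equation}\label{eq:margin}
\frac{\Lambda_j}{z_j}\le\gamma_j\le(1+\eta)\frac{\Lambda_j}{z_j},\qquad\gamma_j^2\le\frac{4\Lambda_j^2}{z_j^2}\le L(e_j-e_{j+1}).
\end{equation}

Let $z=(z_0,\dots,z_J)$ with $z_0=0$, so that $|z|=\rho$. For $u=(u_0,\dots,u_J)\in\R^{J+1}$ define
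\begin{align*}
Q_j(u)&=\sum_{0\le i<j}(u_i-z_i)^2+s_j&&(1\le j\le J+1),\\
H_j(u)&=\Lambda\big(Q_j(u)\big)+e_j-\gamma_ju_j&&(1\le j\le J),
\end{align*}
together with $H_0(u)=L(|u|^2-\rho^2)$ and $H_{J+1}(u)=\chi(|u-z|^2)$. Note that $Q_{J+1}(u)=|u-z|^2$. All these functions are convex and even in $u_0$. Let $H=\max_{0\le j\le J+1}H_j$, and let
\[
\bar f(u)=\min_y\Big\{H(y)+\frac L2|u-y|^2\Big\}
\]
be its Moreau envelope. It is convex and $L$-smooth, and it has the same minimizers and minimum as $H$. Its gradient is $L(u-y)$, where the \emph{proximal point} $y$ attains the minimum.

\begin{lemma}[Growth]\label{lem:growth}
The unique minimizer of $\bar f$ is $z$, $\bar f(z)=0$, and $\bar f(u)\ge\psi(|u-z|^2)$ for all $u$. There is a radius $\bar\rho$ such that $\nabla\bar f(u)=\frac23Lu$ and $\bar f(u)\ge a$ whenever $|u|\ge\bar\rho$.
\end{lemma}

\begin{proof}
Every $H_j$ vanishes at $z$, and $H_{J+1}\ge0$. If $H(u)=0$, then $H_j(u)\le0$ forces $u_j\ge z_j$ for $1\le j\le J$. Then $H_0(u)\le0$ forces $u=z$.

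Suppose that $|u-z|\le9\rho$. Let $y$ be the proximal point of $u$, and let $\nu=\psi'(|u-z|^2)\le\eta L/4$. We have $|u-z|^2\le(1+\eta)|y-z|^2+\frac2\eta|u-y|^2$. By convexity of $\psi$,
\[
H(y)\ge\chi(|y-z|^2)\ge\psi(|u-z|^2)-\frac{2\nu}\eta|u-y|^2\ge\psi(|u-z|^2)-\frac L2|u-y|^2 ,
\]
which is the growth bound. Suppose next that $|u-z|\ge9\rho$. The envelope of $H_0$ is $\frac L3|u|^2-L\rho^2$, with proximal point $u/3$. Therefore
\[
\bar f(u)\ge\frac L3\big(|u-z|-\rho\big)^2-L\rho^2\ge\frac L4|u-z|^2\ge\psi(|u-z|^2).
\]
Finally, $\chi(w)\le Lw/2$, so $H=H_0$ outside a bounded set. For large $|u|$, the point $u/3$ is then also the proximal point for $H$. This gives the last claim.
\end{proof}

\begin{lemma}[Chain property]\label{lem:chain}
Let $1\le j\le J$, and suppose that $u_i=0$ for all $i\ge j$. Then
\[
\bar f(u)\ge\Lambda_j,\qquad|\partial_j\bar f(u)|\le\gamma_j,\qquad\partial_i\bar f(u)=0\quad\text{for }i>j .
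\]
\end{lemma}

\begin{proof}
Let $y$ be the proximal point of $u$ for the smaller function $\max_{l\le j}H_l$. Then $L(u-y)$ is a convex combination of subgradients of $H_0,\dots,H_j$ at $y$, with weights $\lambda_0,\dots,\lambda_j$. In these functions, the coordinates $i\ge j$ enter only through $H_0$ and the linear term of $H_j$. Hence
\[
y_i=0\quad(i>j),\qquad y_j=\frac{\lambda_j\gamma_j}{L(1+2\lambda_0)}\in\Big[0,\frac{\gamma_j}L\Big].
\]
By \eqref{eq:margin}, $\gamma_j^2/L\le e_j\le\gamma_jz_j$, so $y_j\le z_j$. For $j<l\le J+1$ it follows that
\[
Q_l(y)=Q_j(y)+(y_j-z_j)^2-z_j^2\le Q_j(y).
\]
Using \eqref{eq:margin} again,
\[
H_l(y)\le\Lambda\big(Q_j(y)\big)+e_{j+1}\le\Lambda\big(Q_j(y)\big)+e_j-\gamma_j^2/L\le H_j(y).
\]
So $H$ agrees at $y$ with the smaller function, and $y$ is also the proximal point for $H$. The claims on $\nabla\bar f(u)=L(u-y)$ follow. The last display also gives $\bar f(u)\ge H_j(y)\ge\Lambda(Q_j(y))\ge\Lambda_j$.
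\end{proof}

\subsection{The oracle}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
Put
\[
n_j=\frac{V(\Lambda_j)}{(1+\eta)\gamma_j^2},\qquad\pi_j=\frac1{1+n_j}.
\]
Then \eqref{eq:nj} follows from \eqref{eq:margin}. We will choose a small $\delta\in(0,1)$, and after it a large integer $D$.

\emph{Embedding.} Split the coordinates of $\R^{JD}$ into $J$ blocks of size $D$. Let $\omega_j$ be a standard basis vector from block $j$. Let $P_k$ be the orthogonal projection onto the span of $\omega_1,\dots,\omega_k$, with $P_0=0$. Define
\[
u^k(x)=\big(|x-P_kx|,\langle x,\omega_1\rangle,\dots,\langle x,\omega_k\rangle,0,\dots,0\big)\in\R^{J+1},\qquad f(x)=\bar f\big(u^J(x)\big).
\]
Note that $|u^k(x)|=|x|$. The function $H\circ u^J$ is convex, because $H$ is convex and even in $u_0$. Its Moreau envelope is $f$: in the minimization over $y$, it is optimal to take $y-P_Jy$ parallel to $x-P_Jx$. So $f$ is convex and $L$-smooth. By Lemma~\ref{lem:growth}, its unique minimizer is $x_*=\sum_jz_j\omega_j$, with $|x_*|\le R$ and $f^*=0$, and $f(x)\ge\psi(|x-x_*|^2)$.

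\emph{Splitting the gradient.} Let $q_k$ be the unit vector along $x-P_kx$, or zero if $x=P_kx$. Put
\[
G_k(x)=\partial_0\bar f\big(u^k(x)\big)\,q_k+\sum_{1\le i\le k}\partial_i\bar f\big(u^k(x)\big)\,\omega_i .
\]
This vector depends only on $x$ and $\omega_1,\dots,\omega_k$, and $G_J=\nabla f$. Let $k(x)$ be the largest index $k$ with $|\langle x,\omega_k\rangle|>\delta$, or $0$ if there is none. If $k=k(x)<J$ and $|x|<\bar\rho$, write
\[
\nabla f(x)=G_k(x)+c_k(x)\,\omega_{k+1}+\Delta(x),\qquad c_k(x)=\partial_{k+1}\bar f\big(u^k(x)\big).
\]
By Lemma~\ref{lem:chain}, $|c_k(x)|\le\gamma_{k+1}$, and the later partial derivatives of $\bar f$ vanish at $u^k(x)$.

Let $\beta=|P_Jx-P_kx|\le\delta\sqrt J$. Then $|u^J(x)-u^k(x)|\le2\beta$ and $|x-P_kx|\,|q_J-q_k|\le2\beta$. Evenness and smoothness give $|\partial_0\bar f(u)|\le L|u_0|$. Consequently
\begin{equation}\label{eq:leak}
|\Delta(x)|\le4L\delta\sqrt J,\qquad f(x)\ge\Lambda_{k+1}-C_1\delta .
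\end{equation}
The second bound uses Lemma~\ref{lem:chain}. The constant $C_1$ is $2\sqrt J$ times the Lipschitz constant of $\bar f$ on the ball of radius $\bar\rho$, so it depends on neither $\delta$ nor $D$.

\emph{The stochastic gradient.} If $|x|\ge\bar\rho$, the oracle returns $\nabla f(x)=\frac23Lx$. If $k(x)=J$, it also returns $\nabla f(x)$. Otherwise let $k=k(x)$, let $\xi,\xi'$ be independent and uniform on $[0,1]$, and return
\begin{equation}\label{eq:oracle}
G_k(x)+\frac{\mathbf 1\{\xi\le\pi_{k+1}\}}{\pi_{k+1}}\,c_k(x)\,\omega_{k+1}+\frac{\mathbf 1\{\xi'\le\delta\}}\delta\,\Delta(x).
\end{equation}
This is unbiased. By \eqref{eq:leak}, its variance is at most
\[
n_{k+1}\gamma_{k+1}^2+16L^2J\delta=\frac{V(\Lambda_{k+1})}{1+\eta}+16L^2J\delta\le V(\Lambda_{k+1}-C_1\delta)\le V\big(f(x)\big).
\]
The middle inequality holds for all small $\delta$, because $V$ is positive and continuous on $(0,\infty)$. So \eqref{eq:strong} holds for every choice of the $\omega_j$.

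\emph{Progress of an algorithm.} Draw the $\omega_j$ independently and uniformly from their blocks. Consider an algorithm making $n$ calls, and let $(\xi_t,\xi_t')$ be the sample used in call $t$. Define a counter by $K_0=0$ and
\[
K_t=K_{t-1}+\mathbf 1\{\xi_t\le\pi_{K_{t-1}+1}\},
\]
stopped when it reaches $J$. It is independent of the $\omega_j$, and $\Prob(K_n<J)=\Prob(W>n)$. Condition on the random seed of the algorithm, and on values of $\xi_1,\dots,\xi_n$ for which $K_n<J$.

We compare the true run with a simulated run. In the simulation, a query $x$ at call $t$ is answered by $\frac23Lx$ if $|x|\ge\bar\rho$. Otherwise it is answered by the first two terms of \eqref{eq:oracle}, where $k$ is now the largest index $k\le K_{t-1}$ with $|\langle x,\omega_k\rangle|>\delta$, or $0$. This answer involves only $\omega_1,\dots,\omega_{K_t}$. Count the output as query $n+1$. By induction, the simulated query $t$ is a function of $\omega_1,\dots,\omega_{K_{t-1}}$.

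A vector of norm less than $\bar\rho$ has at most $\bar\rho^2/\delta^2$ coordinates exceeding $\delta$ in absolute value. By a union bound, the following two statements hold outside an event of probability at most
\[
\beta_0=n\delta+\frac{(n+1)J\bar\rho^2}{\delta^2D}.
\]
First, $\xi_t'>\delta$ for all $t\le n$. Second, for each $t\le n+1$, if the simulated query $x$ has $|x|<\bar\rho$, then $|\langle x,\omega_j\rangle|\le\delta$ for all $j>K_{t-1}$.

When both hold, the two runs coincide, by induction on $t$. The output $x$ then has $|x|\ge\bar\rho$ or $k(x)<J$. By Lemma~\ref{lem:growth} and \eqref{eq:leak}, $f(x)\ge a-C_1\delta$. Since $f\ge0$, the expected error is at least
\[
(a-C_1\delta)\,(1-\beta_0)\,\Prob(W>n).
\]
By hypothesis $a\,\Prob(W>n)>\eps$. So this exceeds $\eps$ if $\delta$ is small and then $D$ is large, and these choices do not depend on the algorithm. Some fixed choice of the $\omega_j$ therefore gives expected error greater than $\eps$.
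\end{proof}

\section{Optimality of the rate constant}\label{sec:lower}

\subsection{The noise cost}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\ell=12/\eta^3$ and $s_1=R^2$. Set $s_{j+1}=s_j-\max\{s_j,r^2\}/\ell$ as long as $s_j\ge2r^2/\ell$, and then finish with $s_{J+1}=0$. The last positive grid point is at least $r^2/\ell$. So, for every $j$,
\begin{equation}\label{eq:cells}
\max\{s_j,r^2\}\le\ell z_j^2\le2\max\{s_j,r^2\}.
\end{equation}

\emph{The grid is admissible.} By \eqref{eq:e}, the monotonicity of $e(s)/s$, and the hypothesis of the theorem,
\[
\frac{\Lambda_j}{\max\{s_j,r^2\}}\le\frac{e(R^2)}{\eta R^2}\le\frac{\Lambda(R^2)}{R^2}\le\frac{2\Psi(2R^2)}{R^2}\le\frac{\eta^7L}{600}\le\frac{\eta L}{4\ell^2}.
\]
With \eqref{eq:cells}, this gives the second condition in \eqref{eq:admissible}. The first follows from $\psi'(81R^2)\le\psi(162R^2)/(81R^2)$ and the same hypothesis.

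\emph{The mean of $W$.} The function $\Phi=\phi\circ\Psi$ is nonincreasing, and constant on $[0,r^2]$. Since $\Lambda_j\le(1+\eta)\Psi((1+\eta)s_j)$, the lower bound in \eqref{eq:nj} gives
\[
n_j\ge(1+\eta)^{-5}z_j^2\,\Phi\big((1+\eta)s_j\big).
\]
For $w\in[s_{j+1},s_j]$, \eqref{eq:cells} and $2/\ell\le\eta/2$ give $s_j\le w+\frac\eta2(s_j+r^2)$. Hence $s_j\le(1+\eta)(w+\eta r^2)$, and
\begin{align*}
\E W\ge\sum_jn_j&\ge(1+\eta)^{-5}\int_0^{R^2}\Phi\big((1+\eta)^2(w+\eta r^2)\big)\,dw\\
&\ge(1+\eta)^{-7}\int_{4\eta r^2}^{R^2}\Phi(w)\,dw\ge\frac{1-4\eta}{(1+\eta)^7}\,S\ge(1-11\eta)S .
\end{align*}
Here we used $\int_0^{4\eta r^2}\Phi=4\eta\int_0^{r^2}\Phi\le4\eta S$. In particular, $\E W\ge S/2$.

\emph{Concentration.} Put $\bar s_j=\max\{s_j,r^2\}\le R^2$. Then $\Lambda_j\ge\Psi(s_j)=\Psi(\bar s_j)$. By \eqref{eq:nj} and \eqref{eq:cells},
\[
n_j\le\frac2\ell\,\bar s_j\Phi(\bar s_j)\le\frac{2S}\ell,\qquad\text{so}\qquad
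\Var W=\sum_jn_j(1+n_j)\le\frac{2S}\ell\,\E W\le\frac4\ell(\E W)^2 .
\]
Take $n=\lfloor(1-\eta)\E W\rfloor$. Chebyshev's inequality gives $\Prob(W\le n)\le4/(\ell\eta^2)=\eta/3$. Since $(1+\eta)(1-\eta/3)>1$, Proposition~\ref{prop:wait} yields
\[
N(\eps)\ge n+1\ge(1-\eta)(1-11\eta)S\ge(1-12\eta)S . \qedhere
\]
\end{proof}

\subsection{The smoothness cost}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $\eta=1$. The first condition in \eqref{eq:admissible} then holds automatically. For each $i\ge0$ with $\rho_i:=2^ir\le R$, put $T_i=\rho_i\sqrt{L/\Psi(\rho_i^2)}$. If $r=R$, then only $i=0$ occurs and $\Psi(\rho_0^2)=\eps$. If $r<R$, then $\Psi(\rho_i^2)=\psi(\rho_i^2)$. In both cases the hypotheses give $T_i\ge8$. Splitting the integral in \eqref{eq:ST} at the points $\rho_i$ shows that $T\le T_0+\sum_iT_i\le2\sum_iT_i$.

With $\rho_{-1}=0$, divide each interval $[\rho_{i-1}^2/2,\rho_i^2/2]$ into $\lfloor T_i/8\rfloor$ equal cells. A cell of the $i$-th interval has
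\[
z_j^2\ge3\rho_i^2/T_i,\qquad\Lambda_j\le2\Psi(\rho_i^2),\qquad\max\{s_j,r^2\}\le\rho_i^2 .
\]
Hence $z_j^4\ge9\rho_i^2\Psi(\rho_i^2)/L$, and the grid is admissible. Since $W\ge J$ always, Proposition~\ref{prop:wait} gives $N(\eps)\ge J\ge\sum_iT_i/16\ge T/32$.
\end{proof}

\subsection{Bounded variance}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For small $\eps$ we have $r^2\ge\eps/L$, and so $S\ge\sigma^2r^2/\eps^2\ge\sigma^2/(L\eps)$. On the other hand, $T\le R\sqrt{L/\eps}$. Theorem~\ref{thm:upper} therefore gives $\limsup N(\eps)/S\le1$ for every profile.

(a) If $\psi=0$, then Theorem~\ref{thm:lower}(i) applies to each fixed $\eta$ once $\eps$ is small. Otherwise $r\to0$. Fix $K>1$, and restrict to problems with initial distance at most $Kr$. Since $\Psi(200K^2r^2)=o(r^2)$, Theorem~\ref{thm:lower}(i) again applies for small $\eps$, with $Kr$ in place of $R$. We have $\psi(w)\ge\eps w/r^2$ for $w\ge r^2$. So the part of $S$ lost by this restriction is at most
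\[
\int_{K^2r^2}^\infty\frac{\sigma^2r^4}{\eps^2w^2}\,dw=\frac{\sigma^2r^2}{K^2\eps^2}\le\frac S{K^2}.
\]
Thus $\liminf N(\eps)/S\ge(1-12\eta)(1-K^{-2})$. Let $\eta\to0$ and $K\to\infty$.

(b) For $\eps\le\nu R^2$ we have
\[
S=\frac{2\sigma^2}{\nu\eps}-\frac{\sigma^2}{\nu^2R^2},\qquad\Psi(200R^2)=200\nu R^2 .
\]
Apply Theorem~\ref{thm:lower}(i) with $\eta=(240000\,\nu/L)^{1/7}$. If this number exceeds $1/24$, the stated lower bound is trivial for large enough $C$.

The last sentence of the corollary holds because the upper bound uses only \eqref{G} and \eqref{V}, while the hard problems satisfy \eqref{eq:strong}.
\end{proof}

\end{document}
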